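\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\N}{\llbracket N\rrbracket}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbf W}
\newcommand{\Lap}{\mathbf L}
\newcommand{\J}{\mathbf J}
\newcommand{\Y}{\mathbf Y}
\newcommand{\one}{\mathbf 1_N}
\newcommand{\bb}{\mathbf b}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bfeta}{\boldsymbol\eta}
\newcommand{\Dir}{\mathcal E}
\newcommand{\T}{\mathcal T}
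\newcommand{\Trand}{T^{\mathrm{rand}}}
\newcommand{\Tmax}{T^{\max}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}

\title{Ranking Aggregation by Randomized Gossip:\\ Sharp Convergence Rates on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters located at the nodes of a network can compute a Borda or Copeland consensus without a server, by repeatedly averaging embeddings of their rankings along random edges. The known guarantee for this protocol makes the Kendall-$\tau$ error decay at a rate given by the spectral gap of the network, and it is not tight. We replace the spectral gap by a quantity that weighs the probability of missing a set of edges against the spectral gap of the remaining graph. The resulting finite-time bound holds under the same assumptions and contains the earlier one as a special case. We also prove a matching lower bound. Together they determine the worst-case time to exact recovery of the consensus up to absolute constants, on every connected graph and for every edge distribution. As consequences, every network has an edge distribution under which the error decays, after a burn-in, at the rate of the complete graph up to a constant factor, and on grids we obtain the exact leading constant of the recovery time.
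\end{abstract}

\section{Introduction}

\textit{Ranking aggregation} turns the preference orders of $N$ voters over $n$ alternatives into one collective order. Many classical voting rules do so by averaging vector embeddings of the ballots and then decoding the average \cite{xia}. Le Caillec, van Elst, Colin and Cl\'emen\c{c}on \cite{source} proposed to carry out the averaging by gossip, so that each voter obtains the consensus by talking only to its neighbors. In the randomized version of their protocol, one edge is drawn from a distribution $p$ at each step and its endpoints average their estimates. Their main guarantee for it \cite[Theorem~2]{source} bounds the expected Kendall-$\tau$ error after $t$ steps, averaged over the nodes, by
\begin{equation}\label{eq:source}
\Err(t)\le\frac{\binom n2}{N}\,\frac{\gamma}{r^2}\,e^{-\lambda t/2}.
\end{equation}
Here $\lambda$ is the spectral gap of the weighted Laplacian, $\gamma$ is the initial dispersion and $r$ is the stability radius of the consensus. The error is thus below $\delta$ after about $(2/\lambda)\log(1/\delta)$ steps when $\delta$ is small. The authors point out that \eqref{eq:source} is not tight, and their lower bound on the number of steps never exceeds $N/2$.

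We determine the correct number of steps. For a set $F$ of edges, let $p(F)$ be its probability and let $\lambda_F$ be the spectral gap left after deleting it. For the Borda and Copeland rules and every $\delta\le1/(200N)$, the worst-case time to reach error $\delta$ is, up to absolute constants,
\begin{equation}\label{eq:informal}
\max_{F\subseteq E}\ \min\left\{\frac{\log N}{\lambda_F},\ \frac{\log(1/\delta)}{p(F)}\right\}.
\end{equation}
With probability $\delta$, the set $F$ can stay unused for about $\log(1/\delta)/p(F)$ steps, and without $F$ the network needs about $(\log N)/\lambda_F$ steps. Formula \eqref{eq:informal} says that no other event of probability $\delta$ delays consensus by more than a constant factor beyond this.

\paragraph{Contributions.}
\textit{(i)} For every rule covered by \eqref{eq:source}, we prove a family of bounds that has \eqref{eq:source} as one endpoint (Theorem~\ref{thm:upper}). After a burn-in of the same order as in \eqref{eq:source}, the exponent improves by a factor of order $N$ on the two-dimensional grid and $N^2$ on the path.
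\textit{(ii)} We prove matching lower bounds on every graph, using ordinary profiles of complete rankings (Theorem~\ref{thm:sharp}).
\textit{(iii)} We show that every graph admits an edge distribution with error exponent $1/(4N)$ after the burn-in, and we find the order of the best recovery time over all edge distributions (Corollary~\ref{cor:design}).
\textit{(iv)} Under a resistance condition we halve the leading constant of the burn-in, and we show that the new constant is exact on grids (Theorem~\ref{thm:constant} and Corollary~\ref{cor:grid}).

\paragraph{Other related work.}
Two extreme regimes were understood for the averaging of real numbers. Boyd et al.\ \cite{boyd} showed that the averaging time is of order $\lambda^{-1}\log(1/\epsilon)$ when one parameter $\epsilon$ serves as both accuracy and failure probability. Bajovi\'c et al.\ \cite{bajovic} fixed the graph and the accuracy, let $t\to\infty$, and showed that the failure probability has exponent $-\log(1-\kappa)$, where $\kappa$ is the minimum cut. Their result is a limit and does not give the time at which this exponent takes over. Formula \eqref{eq:informal} covers both regimes and the range between them, uniformly in the graph. It can be polynomially larger than the sum of the two known answers (Example~\ref{ex:small}).

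Gossip is a product of random projections. The one-step moment recursion that we use for such products is that of Chen and Powell \cite{chen}; see \cite{anderson} for recent concentration bounds. Our contribution to this step is to bound the contraction factor by a graph parameter that also yields lower bounds. The mixing of gossip averaging is studied in \cite{aldous,msw,qs}, and the case of independent random initial values in \cite{epp,zuo}. Sau \cite{sau} found the sharp mean-square rate on tori, which is twice the general one. Theorem~\ref{thm:constant} obtains this factor for high moments on general graphs, with a quadratic form of the type used by Kraizberg \cite{kraizberg} for averaging with arriving loads.

\section{Background and preliminaries}\label{sec:background}

We follow the setting of \cite{source}. We write $\N=\{1,\dots,N\}$, $(\mathbf e_v)$ for the canonical basis, $\one$ for the all-ones vector and $\J=\one\one^\top/N$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Logarithms are natural, and $\log_+=\max\{\log,0\}$. The symbol $\asymp$ denotes equality up to absolute constant factors.

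\paragraph{Ranking aggregation.}
A \emph{profile} assigns a ranking $\sigma_v\in\Sn$ to each voter $v\in\N$, where $\sigma_v(i)$ is the rank of item $i$. A \emph{$(\phi,\psi)$-rule} consists of maps $\phi:\Sn\to\R^I$ and $\psi:\R^I\to\R^n$. Let $[\mathbf s]_{\Sn}$ be the ranking by decreasing coordinates of $\mathbf s$, with a fixed tie-breaking rule. The average embedding, the consensus and the initial dispersion are
\[
\bar\x=\frac1N\sum_{v}\phi(\sigma_v),\qquad \sigma_\star=[\psi(\bar\x)]_{\Sn},\qquad \gamma=\sum_v\|\phi(\sigma_v)-\bar\x\|^2 .
\]
The \emph{stability radius} $r$ is the distance from $\bar\x$ to the set of points $\x$ with $[\psi(\x)]_{\Sn}\ne\sigma_\star$. The profile is \emph{stable} if $r>0$. The Kendall-$\tau$ distance $d_\tau$ counts the pairs of items on which two rankings disagree.

\begin{example}[Borda and Copeland rules]
The Borda rule has $\phi(\sigma)=(\sigma(i))_{i\le n}$ and $\psi=-\mathrm{Id}$. The Copeland rule has $\phi(\sigma)=(\mathbb I\{\sigma(i)<\sigma(j)\})_{i<j}$ and $[\psi(\x)]_i=\sum_{j\ne i}\operatorname{sgn}(x_{ij}-1/2)$, where $x_{ji}=1-x_{ij}$.
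\end{example}

\paragraph{Randomized gossip.}
Let $\mathcal G=(\N,E)$ be a connected graph with $N\ge3$, and let $p$ be a distribution on $E$ with all $p_e>0$. For $e=(u,v)$, put $\bb_e=\mathbf e_u-\mathbf e_v$ and $\W_e=\mathbf I_N-\bb_e\bb_e^\top/2$. Node $v$ starts from $\x_v(0)=\phi(\sigma_v)$. At step $t$, an edge $e_t\sim p$ is drawn independently of the past, and both endpoints adopt the mean of their two vectors. The first $t$ steps therefore apply the matrix $\W_{0:t}=\W_{e_t}\cdots\W_{e_1}$. Node $v$ outputs $\widehat\sigma_v(t)=[\psi(\x_v(t))]_{\Sn}$. This is Algorithm~2 of \cite{source}, whose error and expected $\delta$-mixing time are
\[
\Err(t)=\frac1N\sum_{v}\E\,d_\tau(\sigma_\star,\widehat\sigma_v(t)),\qquad
\Trand(\delta)=\min\{t\ge0\mid\Err(t)\le\delta\}.
\]
If $\Err(t)\le\delta$, then all nodes output $\sigma_\star$ with probability at least $1-N\delta$. Exact recovery thus corresponds to $\delta$ being a small multiple of $1/N$ or less. When $\gamma<r^2$ no node ever errs (Lemma~\ref{lem:err}), so we assume $\gamma\ge r^2$.

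\paragraph{Graph parameters.}
For $F\subseteq E$, let
\[
p(F)=\sum_{e\in F}p_e,\qquad \Lap_F=\sum_{e\notin F}p_e\bb_e\bb_e^\top,\qquad \lambda_F=\min_{\f\perp\one,\ \|\f\|=1}\f^\top\Lap_F\f .
\]
Write $\Lap=\Lap_\emptyset$ and $\lambda=\lambda_\emptyset$. The \emph{minimum cut} $\kappa$ is the least $p(F)$ over the sets $F$ whose deletion disconnects $\mathcal G$. The \emph{effective resistance} of an edge is $R_e=\bb_e^\top\Lap^+\bb_e$, where $\Lap^+$ is the pseudoinverse, and $\rho=\max_{e\in E}R_e$. We write $\lambda(p)$ and $\rho(p)$ when $p$ varies. The following standard relations are proved in Appendix~\ref{app:prelim}:
\begin{equation}\label{eq:chain}
\frac\lambda2\le\frac1\rho\le\kappa\le\frac2N,\qquad R_e\le\frac1{p_e},\qquad\sum_ep_eR_e=N-1 .
\end{equation}

\section{Convergence of randomized score gossip}\label{sec:upper}

Our rates are expressed through the following quantity. All proofs are in Appendix~\ref{app:proofs}.

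\begin{definition}[Cut-spectral gap]
For $\theta\in(0,1]$, the \emph{cut-spectral gap} at level $\theta$ is
\[
\mu_\theta=\min_{F\subseteq E}\left\{p(F)+\frac{\lambda_F}{2\theta}\right\}.
\]
For $0<a\le b$, the associated time scale is
\[
\T(a,b)=\frac{b}{\mu_{a/b}}=\max_{F\subseteq E}\left(\frac{\lambda_F}{2a}+\frac{p(F)}b\right)^{-1}.
\]
\end{definition}

The quantity \eqref{eq:informal} is within a factor $2$ of $\T(\log N,\log(1/\delta))$. As $\theta$ decreases, $\mu_\theta$ grows from half the spectral gap to the minimum cut.

\begin{proposition}\label{prop:mu}
For all $\theta\in(0,1]$,
\[
\min\left\{\frac\lambda{2\theta},\frac1\rho\right\}\le\mu_\theta\le\min\left\{\frac\lambda{2\theta},\kappa\right\}.
\]
In particular, $\mu_1=\lambda/2$, $\mu_{\lambda\rho/2}=1/\rho$, and
\begin{equation}\label{eq:sandwich}
\max\{2a/\lambda,\ b/\kappa\}\le\T(a,b)\le\max\{2a/\lambda,\ \rho b\}.
\end{equation}
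Moreover, $\lambda_F\ge4(\kappa-p(F))/N^2$ for every $F$, so that $\mu_\theta=\kappa$ for $\theta\le2/N^2$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Consider any $(\phi,\psi)$-rule and any stable profile. For all $\theta\in(0,1]$, all real $q\ge1$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\Err(t)\le\frac{\binom n2}{N}\left(\frac\gamma{r^2}\right)^{q}\Big[1-\mu_\theta\big(1-(1-\theta)^q\big)\Big]^t .
\end{equation}
The same expression without the factor $\binom n2/N$ bounds the probability that some node outputs a wrong ranking at some time $s\ge t$.
\end{theorem}

\begin{remark}[Three regimes]\label{rem:regimes}
The choice $\theta=q=1$ gives \eqref{eq:source}. Next, let $t_0=(2/\lambda)\log(\gamma/r^2)$, which is the time at which \eqref{eq:source} reaches $\binom n2/N$. Since $1-(1-\theta)^{1/\theta}\ge1/2$, the choice $\theta=1/q=\lambda\rho/2$ gives
\begin{equation}\label{eq:resistance}
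\Err(t)\le\frac{\binom n2}{N}\exp\left(-\frac{t-2t_0}{2\rho}\right).
\end{equation}
For uniform $p$ we have $\rho\le|E|$, so the spectral gap only affects the burn-in. Finally, for $t\ge3$, take $\theta=2/N^2$ and $q=(\log t)/\theta$. The bracket in \eqref{eq:main} is then at most $1-\kappa+\kappa/t$, and $\kappa\le2/3$, so
\begin{equation}\label{eq:cut}
\Err(t)\le e^2\,\frac{\binom n2}{N}\;t^{(N^2/2)\log(\gamma/r^2)}\,(1-\kappa)^t .
\end{equation}
This has the exponent of \cite{bajovic}, with a polynomial in place of a factor $e^{o(t)}$.
\end{remark}

\begin{remark}[Expected $\delta$-mixing time]\label{rem:mixing}
Let $0<a\le b$ satisfy $a\ge\log(\gamma/r^2)$ and $b\ge\log\big(\binom n2/(N\delta)\big)$. With $\theta=1/q=a/b$, Theorem~\ref{thm:upper} gives $\Err(t)\le\binom n2N^{-1}\exp(b-\mu_{a/b}t/2)$. Hence
\begin{equation}\label{eq:mixing}
\Trand(\delta)\le\lceil4\,\T(a,b)\rceil .
\end{equation}
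\end{remark}

\section{Optimality on every graph}\label{sec:lower}

In this section the rule is Borda or Copeland and $n\ge2$. For the lower bounds it is enough that the voters disagree about one pair of items.

\begin{definition}[Duel profile]
Let $\sigma^+$ be the identity ranking, and let $\sigma^-$ be obtained from it by swapping items $1$ and $2$. A \emph{margin} is a number $\beta=m/N$, where $1\le m<N$ and $m\equiv N\pmod 2$. A \emph{duel profile} of margin $\beta$ gives $\sigma^+$ to $(1+\beta)N/2$ voters and $\sigma^-$ to the others.
\end{definition}

Duel profiles are stable, with consensus $\sigma^+$ (Lemma~\ref{lem:duel}).

\begin{proposition}\label{prop:lower}
For every margin $\beta$, every $F\subseteq E$ and every $t\ge0$, there is a duel profile of margin $\beta$ such that, for all $s\le t$,
\[
\Err(s)\ge\frac1N\left[(1-\beta)\Big(1-p(F)-\frac{\lambda_F}2\Big)^t-\beta\big(1-p(F)\big)^t\right].
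\]
\end{proposition}

For a minimum cut $F$, the right-hand side is $(1-2\beta)(1-\kappa)^t/N$. For $N\ge5$, the bound \eqref{eq:cut} is therefore exact in the worst case up to its polynomial prefactor. We now state the finite-time characterization. Let $\Tmax(\delta)$ be the maximum of $\Trand(\delta)$ over all stable profiles. As in \cite{source}, we take $n\le N$.

\begin{theorem}\label{thm:sharp}
Consider the Borda or the Copeland rule, with $N\ge16$ and $2\le n\le N$. For every connected graph, every edge distribution $p$ and every $0<\delta\le1/(200N)$,
\[
\frac1{256}\,\T\Big(\log N,\log\frac1\delta\Big)\le\Tmax(\delta)\le29\,\T\Big(\log N,\log\frac1\delta\Big).
\]
The lower bound is attained by a duel profile.
\end{theorem}

For $\delta\le N^{-2}$, the lower bound follows from Proposition~\ref{prop:lower}. In this range it does not require a nearly tied vote: margins of order $N^{-\nu}$ suffice, with a constant proportional to $\nu$ (Lemma~\ref{lem:smalldelta}). For larger $\delta$, we show that on every graph some node errs with \emph{constant} probability up to a time of order $(\log N)/\lambda$. This needs a separate argument, based on an inequality that holds for every sequence of edges (Lemma~\ref{lem:pathwise}).

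\section{Applications to network topologies}\label{sec:applications}

\subsection{Explicit recovery times}

Whenever $\rho$ and $1/\kappa$ are comparable, Theorem~\ref{thm:sharp} and \eqref{eq:sandwich} show that $\Tmax(\delta)$ is of order $(\log N)/\lambda+\rho\log(1/\delta)$. By \eqref{eq:chain}, this holds on trees for every $p$. For uniform $p$, it holds on graphs of bounded degree, on graphs with a bridge, and on edge-transitive graphs, where $\rho=N-1$. Table~\ref{tab:times} lists some cases.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Graph (uniform $p$) & Upper bound from \eqref{eq:source} & Order of $\Tmax(\delta)$\\
\midrule
Path or cycle & $N^3\log(1/\delta)$ & $N^3\log N+N\log(1/\delta)$\\
Two-dimensional grid & $N^2\log(1/\delta)$ & $N^2\log N+N\log(1/\delta)$\\
Two equal cliques joined by an edge & $N^3\log(1/\delta)$ & $N^3\log N+N^2\log(1/\delta)$\\
Complete graph & $N\log(1/\delta)$ & $N\log(1/\delta)$\\
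\bottomrule
\end{tabular}
\caption{Worst-case recovery times under the assumptions of Theorem~\ref{thm:sharp}.}
\label{tab:times}
\end{table}

In general, sets $F$ that are neither empty nor cuts are needed.

\begin{example}[A path with rare long-range links]\label{ex:small}
On the complete graph, draw a uniform edge with probability $N^{-3/2}$, and otherwise draw a uniform edge of a fixed Hamiltonian path. Then $\lambda\asymp N^{-5/2}$ and $\kappa\asymp1/N$. Take $\log(1/\delta)=N^{3/2}\log N$. The set $F$ of edges off the path has $p(F)\le N^{-3/2}$ and $\lambda_F\asymp N^{-3}$. On the other hand, every $F$ has $p(F)\ge\kappa/2$ or $\lambda_F\ge2\kappa/N^2$, by Proposition~\ref{prop:mu}. Therefore
\[
\Tmax(\delta)\asymp N^3\log N,\qquad\text{whereas}\qquad\frac{\log N}\lambda+\frac{\log(1/\delta)}\kappa\asymp N^{5/2}\log N .
\]
The bound \eqref{eq:source} gives order $N^4\log N$.
\end{example}

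\subsection{Choice of the edge distribution}

Boyd et al.\ \cite{boyd} choose $p$ to maximize $\lambda(p)$, and resistance-based choices are studied in \cite{can}. In view of \eqref{eq:resistance}, one should make $\lambda(p)$ large and $\rho(p)$ small together. The optimal design argument of Kiefer and Wolfowitz \cite{kw} shows that this is always possible.

\begin{corollary}\label{cor:design}
Every connected graph has an edge distribution $p^\circ$, possibly with zero entries, with the following property. For any $p$, any $(\phi,\psi)$-rule and any stable profile, gossip with distribution $(p+p^\circ)/2$ satisfies
\[
\Err(t)\le\frac{\binom n2}{N}\exp\left(-\frac{t-4t_0}{4N}\right)\quad\text{for all }t\ge4t_0,\qquad t_0=\frac2{\lambda(p)}\log\frac\gamma{r^2}.
\]
Under the assumptions of Theorem~\ref{thm:sharp}, and with $\lambda^\star=\sup_p\lambda(p)$,
\[
\inf_p\Tmax(\delta)\asymp\frac{\log N}{\lambda^\star}+N\log\frac1\delta .
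\]
\end{corollary}

\subsection{The leading constant}

The product $\lambda\rho$ is at most $2$. When it is small, the factor $2/\lambda$ in the burn-in can be replaced by nearly $1/\lambda$.

\begin{theorem}\label{thm:constant}
Let $\varepsilon\in(0,1/4)$ and $q\ge1$ satisfy $q\lambda\rho\le\varepsilon^3$. For any $(\phi,\psi)$-rule, any stable profile and all $t\ge0$,
\[
\Err(t)\le\frac{\binom n2}N\left(\frac{\gamma}{\varepsilon r^2}\,e^{-(1-4\varepsilon)\lambda t}\right)^q .
\]
\end{theorem}

On grids this constant is exact. There we can also replace $\gamma$ by $\gamma/N$, using a Nash inequality as in \cite{dsc,qs}.

\begin{corollary}\label{cor:grid}
Fix $d\ge1$ and $\varepsilon\in(0,1/4)$. Let $\mathcal G$ be the grid $\llbracket\ell\rrbracket^d$ with uniform $p$, so that $N=\ell^d$ and $\lambda\sim\pi^2/(dN^{1+2/d})$. There is a constant $C=C(d,\varepsilon)$ such that, for $N\ge C$, any $(\phi,\psi)$-rule, any stable profile and any $\delta\in(0,1)$,
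\[
\Trand(\delta)\le\frac{\log_+\big(\gamma/(Nr^2)\big)}{(1-4\varepsilon)\lambda}+C\left(\frac1\lambda+N\log\frac{n^2}\delta\right).
\]
Suppose moreover that $N\to\infty$, $\beta\to0$, $\delta\le\beta/N$ and $\log(n/\delta)=o(N^{2/d}\log(1/\beta))$. Then, for the Borda and Copeland rules, the maximum of $\Trand(\delta)$ over duel profiles of margin $\beta$ is
\[
(2+o(1))\,\frac{\log(1/\beta)}\lambda .
\]
\end{corollary}

\section{Conclusion and perspectives}

The worst-case time that randomized gossip needs to recover a Borda or Copeland consensus is given, up to absolute constants, by one optimization over sets of edges. The spectral gap and the minimum cut arise as its two extreme cases.

\paragraph{Limitations.}
Theorem~\ref{thm:sharp} concerns the worst profile. Large margins or randomly placed ballots can lead to faster convergence. The theorem does not cover $\delta>1/(200N)$; for $\delta$ well above $1/N$, the average error can ignore a few poorly connected nodes that determine $\lambda$. We have not changed the synchronous analysis or the robustness results of \cite{source}.

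\paragraph{Perspectives.}
We do not know an efficient algorithm for approximating $\mu_\theta$ when $\rho$ is much larger than $1/\kappa$. Our lower bounds apply to plain pairwise averaging. Accelerated protocols \cite{even} use extra memory to shorten the burn-in, and it would be interesting to find the analogue of \eqref{eq:informal} for them.

\appendix
\section*{Outline of the supplementary material}
Appendix~\ref{app:prelim} collects elementary facts on gossip and relates the ranking error to the averaging error. Appendix~\ref{app:proofs} proves the results of the main text in the order in which they were stated.

\section{Preliminaries on randomized gossip}\label{app:prelim}

For a matrix or vector $\Y$ with $N$ rows, let $\nabla_e\Y=\Y^\top\bb_e$ and $\Dir(\Y)=\sum_ep_e\|\nabla_e\Y\|^2=\tr(\Y^\top\Lap\Y)$. Then
\begin{equation}\label{eq:step}
\|\W_e\Y\|^2=\|\Y\|^2-\tfrac12\|\nabla_e\Y\|^2,\qquad\|\nabla_e\Y\|^2\le\rho\,\Dir(\Y).
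\end{equation}
The identity follows by expanding the square. The inequality is Cauchy--Schwarz, applied to $\bb_e^\top\y=\langle(\Lap^+)^{1/2}\bb_e,\Lap^{1/2}\y\rangle$ for each column $\y$ of $\Y$. We also recall that the unweighted path on $k\ge2$ nodes has Laplacian spectral gap $4\sin^2(\pi/2k)\in[4/k^2,\pi^2/k^2]$, and that a product of paths has the gap of its longest factor.

\begin{proof}[Proof of \eqref{eq:chain}]
We have $R_e\le\|\bb_e\|^2/\lambda=2/\lambda$. Applying \eqref{eq:step} to the indicator of one side of a minimum cut gives $1\le\rho\kappa$. The weighted degrees sum to $2$, so $\kappa\le2/N$. Finally, $R_e=\Dir(\Lap^+\bb_e)\ge p_eR_e^2$ and $\sum_ep_eR_e=\tr(\Lap^+\Lap)=N-1$.
\end{proof}

Let $\Y_t$ be the matrix with rows $\x_v(t)-\bar\x$, and let $D_t=\|\Y_t\|^2$. Then $\Y_t=\W_{0:t}\Y_0$ has zero column sums, $D_0=\gamma$, and $D_t$ is non-increasing.

\begin{lemma}\label{lem:err}
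At most $D_t/r^2$ nodes output a wrong ranking at time $t$. For every $q\ge1$,
\[
\Err(t)\le\frac{\binom n2}{N}\,\E\,(D_t/r^2)^q .
\]
\end{lemma}
\begin{proof}
Each wrong node contributes at least $r^2$ to $D_t$ and has error at most $\binom n2$. The number $K$ of wrong nodes is an integer, so $K\le K^q\le(D_t/r^2)^q$.
\end{proof}

We identify a duel profile with the vector $\y\in\{-1,1\}^N$ such that $y_v=\pm1$ when $\sigma_v=\sigma^\pm$. The mean of $\y$ is the margin $\beta$.

\begin{lemma}\label{lem:duel}
Under the Borda or Copeland rule, a duel profile $\y$ of margin $\beta$ is stable, has consensus $\sigma^+$, and satisfies $\gamma/(Nr^2)\le\beta^{-2}$. Moreover, for all $s\le t$,
\[
\Err(s)\ge\frac1N\,\PP\Big(\min_v[\W_{0:t}\y]_v<0\Big).
\]
\end{lemma}
\begin{proof}
At time $s$, node $v$ holds $\frac{1+y}2\phi(\sigma^+)+\frac{1-y}2\phi(\sigma^-)$, where $y=[\W_{0:s}\y]_v\in[-1,1]$. Both rules decode this vector as $\sigma^+$ if $y>0$ and as $\sigma^-$ if $y<0$. The average embedding corresponds to $y=\beta$. For Borda, the average ranks differ by at least $\beta$, so $r\ge\beta/\sqrt2$, while $\gamma=N(1-\beta^2)/2$. For Copeland, $r\ge\beta/2$ and $\gamma=N(1-\beta^2)/4$. Finally, averaging never decreases the smallest coordinate. A negative coordinate at time $t$ thus implies a wrong node at every time $s\le t$.
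\end{proof}

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:mu}}
\begin{proof}
For the upper bound, take $F$ to be empty or a minimum cut. For the lower bound, we may assume $p(F)<1/\rho$. By \eqref{eq:step}, $\f^\top\Lap_F\f\ge(1-\rho\,p(F))\Dir(\f)$ for every $\f$. Hence
\[
p(F)+\frac{\lambda_F}{2\theta}\ge\rho\,p(F)\cdot\frac1\rho+\big(1-\rho\,p(F)\big)\frac\lambda{2\theta}\ge\min\left\{\frac1\rho,\frac\lambda{2\theta}\right\}.
\]
The two special values of $\mu_\theta$ follow from $\lambda/2\le1/\rho$, and \eqref{eq:sandwich} is the case $\theta=a/b$.

The bound on $\lambda_F$ is a weighted form of an inequality of Fiedler \cite{fiedler}. Let $\f\perp\one$ be a unit vector, and label the nodes so that $f_1\le\dots\le f_N$. For $u<v$ we have $(f_v-f_u)^2\ge\sum_{u\le i<v}(f_{i+1}-f_i)^2$. The edges outside $F$ that leave $\{1,\dots,i\}$ have total probability at least $\kappa-p(F)$. Thus, if $p(F)\le\kappa$,
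\[
\f^\top\Lap_F\f\ge(\kappa-p(F))\sum_{i<N}(f_{i+1}-f_i)^2\ge\frac{4(\kappa-p(F))}{N^2}.
\]
If $p(F)>\kappa$, the bound is trivial. For $\theta\le2/N^2$ it gives $p(F)+\lambda_F/(2\theta)\ge\kappa$ for every $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Condition on $\Y_t=\Y\neq0$ and put $\alpha_e=\|\nabla_e\Y\|^2/(2\|\Y\|^2)$. By \eqref{eq:step}, drawing $e$ multiplies $D_t$ by $1-\alpha_e$, so $\alpha_e\in[0,1]$. Let $F=\{e\mid\alpha_e>\theta\}$. The columns of $\Y$ are orthogonal to $\one$, hence
\[
\sum_ep_e\min\left\{1,\frac{\alpha_e}\theta\right\}=p(F)+\frac{\tr(\Y^\top\Lap_F\Y)}{2\theta\|\Y\|^2}\ge p(F)+\frac{\lambda_F}{2\theta}\ge\mu_\theta .
\]
The function $\alpha\mapsto(1-\alpha)^q$ is convex and decreasing on $[0,1]$, so
\[
(1-\alpha)^q\le1-\big(1-(1-\theta)^q\big)\min\{1,\alpha/\theta\}.
\]
The two displays give
\[
\E[D_{t+1}^q\mid\Y_t]\le\Big[1-\mu_\theta\big(1-(1-\theta)^q\big)\Big]D_t^q ,
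\]
which also holds when $\Y_t=0$. Iterating and applying Lemma~\ref{lem:err} proves \eqref{eq:main}. An error at a time $s\ge t$ forces $D_t\ge D_s\ge r^2$, so the last claim follows from Markov's inequality for $D_t^q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Choose $\f\perp\one$ with $\Lap_F\f=\lambda_F\f$, scaled so that $f_v=\|\f\|_\infty=1$ for some node $v$. The vector $\y^\circ=\beta\one-(1-\beta)\f$ belongs to the polytope
\[
\Big\{\y\in[-1,1]^N\ \Big|\ \sum_uy_u=m\Big\},\qquad m=\beta N .
\]
An extreme point of this polytope has at most one coordinate in $(-1,1)$. Such a coordinate would be an odd integer, because $m\equiv N\pmod2$, which is impossible. All extreme points are therefore duel profiles of margin $\beta$. So there is a random duel profile $\y$ of margin $\beta$, independent of the edges, with $\E\y=\y^\circ$.

Let $A$ be the event that none of $e_1,\dots,e_t$ lies in $F$. By independence,
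\[
\E\big[\mathbb I\{A\}\W_{0:t}\big]=\Big(\sum_{e\notin F}p_e\W_e\Big)^t=\Big((1-p(F))\mathbf I_N-\tfrac12\Lap_F\Big)^t .
\]
Since $[\W_{0:t}\y]_v\ge-1$, it follows that
\begin{align*}
\PP\big([\W_{0:t}\y]_v<0\big)&\ge-\E\big[\mathbb I\{A\}[\W_{0:t}\y]_v\big]\\
&=(1-\beta)\Big(1-p(F)-\frac{\lambda_F}2\Big)^t-\beta(1-p(F))^t .
\end{align*}
Some fixed value of $\y$ satisfies the same lower bound, and Lemma~\ref{lem:duel} concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Throughout this subsection, $a=\log N$, $b=\log(1/\delta)$ and $\T=\T(a,b)$. We first treat small values of $\delta$.

\begin{lemma}\label{lem:smalldelta}
Let $\nu\in(0,1]$, $N^\nu\ge16$ and $\delta\le N^{-1-\nu}$. For every margin $\beta\le2N^{-\nu}$, some duel profile of margin $\beta$ has $\Trand(\delta)\ge\nu\T/8$.
\end{lemma}
\begin{proof}
Let $F$ attain the maximum defining $\T$, and let $t=\lfloor\nu\T/8\rfloor$. Then $2p(F)t\le\nu b/4$ and $\lambda_Ft\le\nu a/4$. Also $p(F)+\lambda_F/2\le\mu_{a/b}\le\kappa\le1/2$. Using $-\log(1-x)\le x/(1-x)$, we get
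\[
(1-p(F))^t\ge e^{-2p(F)t}\ge\delta^{\nu/4},\qquad\left(1-\frac{\lambda_F}{2(1-p(F))}\right)^t\ge e^{-\lambda_Ft}\ge N^{-\nu/4}.
\]
The assumptions give $(1-\beta)N^{-\nu/4}\ge\frac74N^{-\nu/2}$ and $\beta\le\frac12N^{-\nu/2}$. The profile of Proposition~\ref{prop:lower} thus satisfies, for all $s\le t$,
\[
\Err(s)\ge\frac{\delta^{\nu/4}}N\Big[(1-\beta)N^{-\nu/4}-\beta\Big]>\delta^{\nu/4}N^{-1-\nu/2}\ge\delta .
\]
The last step uses $(1+\nu)(1-\nu/4)\ge1+\nu/2$. Hence $\Trand(\delta)\ge t+1$.
\end{proof}

For larger $\delta$, we need a lower bound on $\|\W_{0:t}-\J\|_{\mathrm{op}}$ that holds with constant probability. A variance bound suffices when an eigenvector for $\lambda$ has only small entries. Otherwise we use the next lemma, whose logarithmic functional is in the spirit of Nash \cite{nash}. It relies on the two-point logarithmic Sobolev inequality \cite{gross}: for $x,y\ge0$, not both zero, and with $0\log0=0$,
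\begin{equation}\label{eq:gross}
x^2\log\frac{2x^2}{x^2+y^2}+y^2\log\frac{2y^2}{x^2+y^2}\le(x-y)^2 .
\end{equation}

\begin{lemma}\label{lem:pathwise}
For every unit vector $\g$ with non-negative entries and every sequence of edges,
\[
\langle\g,\W_{0:t}\g\rangle\ge\exp\Big(-\sum_{s=1}^t(\nabla_{e_s}\g)^2\Big).
\]
\end{lemma}
\begin{proof}
The vectors $\W_{0:s}\g$ are non-negative, and they are positive on the support of $\g$. For any such vector $\z$, let $G(\z)=\sum_{v:\,g_v>0}g_v^2\log z_v$. Consider an edge $e=(u,v)$. If $g_u=g_v=0$, then $G(\W_e\z)=G(\z)$. Otherwise, omitting any term with zero coefficient,
\[
G(\z)-G(\W_e\z)=g_u^2\log\frac{2z_u}{z_u+z_v}+g_v^2\log\frac{2z_v}{z_u+z_v}.
\]
By Gibbs' inequality, the right-hand side is largest when $(z_u,z_v)$ is proportional to $(g_u^2,g_v^2)$. By \eqref{eq:gross}, it is therefore at most $(\nabla_e\g)^2$. For $\z=\W_{0:t}\g$, Jensen's inequality now gives
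\[
\log\langle\g,\z\rangle=\log\sum_{v:\,g_v>0}g_v^2\,\frac{z_v}{g_v}\ge G(\z)-G(\g)\ge-\sum_{s=1}^t(\nabla_{e_s}\g)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:typical}
If $N\ge2^{18}$ and $t\le(\log N)/(64\lambda)$, then $\|\W_{0:t}-\J\|_{\mathrm{op}}\ge\frac12N^{-1/8}$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\f\perp\one$ be a unit vector with $\Lap\f=\lambda\f$. Choose its sign so that $M:=\max_vf_v=\|\f\|_\infty$.

\emph{Case 1: $M\le N^{-1/8}$.} Let $\z_s=\W_{0:s}\f$ and $X_s=\langle\f,\z_s\rangle$. Given the past, $X_s$ has mean $(1-\lambda/2)X_{s-1}$. By \eqref{eq:step},
\[
(X_s-X_{s-1})^2=\tfrac14(\nabla_{e_s}\f)^2(\nabla_{e_s}\z_{s-1})^2\le2M^2\big(\|\z_{s-1}\|^2-\|\z_s\|^2\big).
\]
The law of total variance gives $\operatorname{Var}X_s\le\operatorname{Var}X_{s-1}+\E(X_s-X_{s-1})^2$, so $\operatorname{Var}X_t\le2M^2$. Moreover, $\E X_t=(1-\lambda/2)^t\ge e^{-\lambda t}\ge N^{-1/64}$. By Chebyshev's inequality, with probability at least $1/2$,
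\[
\langle\f,(\W_{0:t}-\J)\f\rangle=X_t\ge N^{-1/64}-2N^{-1/8}\ge\tfrac12N^{-1/8}.
\]

\emph{Case 2: $M>N^{-1/8}$.} We use a dyadic truncation, a standard device for functional inequalities \cite{bcls}. Let $\g_k=(\f-2^{-k}M\one)_+$ and $K=\lceil\log_2(2/M)\rceil$. Since $\|\g_1\|\ge M/2$ and $\|\g_{K+1}\|\le1$, some $k\in\{1,\dots,K\}$ has $\|\g_{k+1}\|\le2\|\g_k\|$. On the support of $\g_k$ we have $\f\le2\g_{k+1}$. Truncation is non-decreasing and $1$-Lipschitz, so $(\nabla_e\g_k)^2\le(\nabla_e\g_k)(\nabla_e\f)$. Hence
\[
\Dir(\g_k)\le\langle\g_k,\Lap\f\rangle=\lambda\langle\g_k,\f\rangle\le2\lambda\|\g_k\|\,\|\g_{k+1}\|\le4\lambda\|\g_k\|^2 .
\]
Put $\g=\g_k/\|\g_k\|$. On its support, $f_v>2^{-K}M\ge M^2/4$. The support thus has at most $16/M^4\le16\sqrt N$ nodes, and Cauchy--Schwarz gives $\langle\g,\J\g\rangle\le16N^{-1/2}$.

The sum $\sum_{s\le t}(\nabla_{e_s}\g)^2$ has mean at most $4\lambda t\le(\log N)/16$. It is therefore at most $(\log N)/8$ with probability at least $1/2$. On this event, Lemma~\ref{lem:pathwise} yields
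\[
\langle\g,(\W_{0:t}-\J)\g\rangle\ge N^{-1/8}-16N^{-1/2}\ge\tfrac12N^{-1/8}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:largedelta}
If $N\ge2^{18}$, some duel profile has $\Err(s)\ge3/(512N)$ for all $s\le(\log N)/(64\lambda)$.
\end{lemma}
\begin{proof}
Let $m\in\{1,2\}$ have the parity of $N$. Draw a duel profile $\y$, independently of the edges, as follows. Order the nodes uniformly at random as $u_1,\dots,u_N$, and give the value $1$ to the last $m$ of them. For $j\le(N-m)/2$, give the values $\xi_j$ and $-\xi_j$ to $u_{2j-1}$ and $u_{2j}$, where the $\xi_j$ are independent uniform signs.

Let $t=\lfloor(\log N)/(64\lambda)\rfloor$, and condition on a matrix $\W_{0:t}$ that satisfies the bound of Lemma~\ref{lem:typical}. The Frobenius norm dominates the operator norm, so some row $\bfeta$ of this matrix has
\[
\zeta:=\|\bfeta-\one/N\|\ge\tfrac12N^{-5/8}.
\]
This row is a probability vector, and
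\[
\langle\bfeta,\y\rangle=U+\sum_j\xi_j\Delta_j,\qquad U=\sum_{i>N-m}\eta_{u_i},\qquad\Delta_j=\eta_{u_{2j-1}}-\eta_{u_{2j}}.
\]
Let $S^2=\sum_j\Delta_j^2$. We always have $S^2\le2\zeta^2$, and $\E S^2=\frac{N-m}{N-1}\zeta^2\ge\frac78\zeta^2$. It follows that $\PP(S^2\ge\zeta^2/2)\ge1/4$. Since $\E U\le2/N$, we also have $\PP(U>16/N)\le1/8$. With probability at least $1/8$, the ordering therefore satisfies both $S\ge\zeta/\sqrt2$ and $U\le16/N$.

Fix such an ordering. The sum $\sum_j\xi_j\Delta_j$ is symmetric, with second moment $S^2$ and fourth moment at most $3S^4$. By the Paley--Zygmund inequality, it is at most $-S/2$ with probability at least $\frac12\cdot\frac9{16}\cdot\frac13=\frac3{32}$. In that case
\[
\langle\bfeta,\y\rangle\le\frac{16}N-\frac{N^{-5/8}}{4\sqrt2}<0,
\]
because $N^{3/8}>64\sqrt2$. Altogether, $\W_{0:t}\y$ has a negative coordinate with probability at least $\frac12\cdot\frac18\cdot\frac3{32}=\frac3{512}$. The same bound holds for some fixed $\y$, and Lemma~\ref{lem:duel} concludes.
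\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound.} We claim that every stable profile has $r\ge1/(2N)$. For Borda, stability forces the average ranks to be distinct, and they are multiples of $1/N$. For Copeland, each coordinate of $\bar\x$ either equals $1/2$ or differs from it by at least $1/(2N)$. So if $\|\z\|<1/(2N)$, then $\psi(\bar\x+s\z)$ does not depend on $s\in(0,1]$, and by stability it induces $\sigma_\star$. This proves the claim.

For both rules, $\gamma\le\sum_v\|\phi(\sigma_v)\|^2\le Nn^3$, so $\gamma/r^2\le4N^6\le N^7$. Also $\binom n2/(N\delta)\le N/\delta\le\delta^{-2}$. We may thus apply \eqref{eq:mixing} to the pair $(7a,7b)$. Since $\T(7a,7b)=7\T$ and $\T\ge b/\kappa\ge1$, this gives $\Tmax(\delta)\le\lceil28\T\rceil\le29\T$.

\emph{Lower bound.} One of $1/N$ and $2/N$ is a margin; call it $\beta$. If $\delta\le N^{-2}$, Lemma~\ref{lem:smalldelta} with $\nu=1$ gives $\Tmax(\delta)\ge\T/8$.

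Now let $N^{-2}<\delta\le1/(200N)$. By \eqref{eq:sandwich} and $\rho\le2/\lambda$, we have $\T\le4(\log N)/\lambda$. If $N\ge2^{18}$, then Lemma~\ref{lem:largedelta} and $3/512>1/200$ give
\[
\Tmax(\delta)\ge\frac{\log N}{64\lambda}\ge\frac{\T}{256}.
\]
If $16\le N<2^{18}$, apply Proposition~\ref{prop:lower} with $F=\emptyset$ and $t=\lfloor1/\lambda\rfloor$. Here $\beta\le1/8$ and $(1-\lambda/2)^t\ge1/2$, so $\Err(s)\ge5/(16N)>\delta$ for all $s\le t$. Hence $\Tmax(\delta)\ge1/\lambda\ge\T/(4\log N)\ge\T/256$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:design}}
\begin{proof}
For a distribution $w$ on $E$, write $\Lap(w)=\sum_ew_e\bb_e\bb_e^\top$. Let $p^\circ$ maximize $\det(\Lap(w)+\J)$. The maximum is positive, so $\Lap(p^\circ)$ has rank $N-1$ and $(\Lap(p^\circ)+\J)^{-1}=\Lap(p^\circ)^++\J$. The derivative of $\log\det(\Lap(w)+\J)$ at $p^\circ$, in the direction of the point mass at $e$, equals $\bb_e^\top\Lap(p^\circ)^+\bb_e-(N-1)$. By maximality, this is non-positive for every $e\in E$.

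Let $p'=(p+p^\circ)/2$. Then $\Lap(p')$ dominates both $\Lap(p)/2$ and $\Lap(p^\circ)/2$ in the semidefinite order, so $\lambda(p')\ge\lambda(p)/2$ and $\rho(p')\le2N$. The first claim now follows from \eqref{eq:resistance}.

For the second claim, we combine Theorem~\ref{thm:sharp} with \eqref{eq:sandwich}. Every distribution has $\T(a,b)\ge\max\{2a/\lambda^\star,Nb/2\}$. If $\lambda(p)\ge\lambda^\star/2$, then $p'$ has $\T(a,b)\le\max\{8a/\lambda^\star,2Nb\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}

By Lemma~\ref{lem:err}, it suffices to prove the following moment bound.

\begin{lemma}\label{lem:moment}
Let $\varepsilon\in(0,1/4)$, $q\ge1$ and $q\lambda\rho\le\varepsilon^3$. Every $\Y$ with zero column sums satisfies
\[
\E\|\W_{0:t}\Y\|^{2q}\le\big(\|\Y\|^2/\varepsilon\big)^q\,e^{-(1-4\varepsilon)q\lambda t}.
\]
\end{lemma}
\begin{proof}
Put $h=\varepsilon/\lambda$ and $c=\rho/2+2h$, so that $2\varepsilon\le\lambda c\le3\varepsilon$. For $\Y\ne0$ with zero column sums, let
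\[
D=\|\Y\|^2,\qquad H=\tr(\Y^\top\Lap^+\Y),\qquad\Phi=\Phi(\Y)=H+cD,\qquad\Dir=\Dir(\Y).
\]
Then $cD\le\Phi\le(1/\lambda+c)D$. Write $\mathbf u_e=\nabla_e\Y$ and $\mathbf w_e=\nabla_e(\Lap^+\Y)$. We have
\[
\sum_ep_e\|\mathbf u_e\|^2=\Dir,\qquad\sum_ep_e\|\mathbf w_e\|^2=H,\qquad\sum_ep_e\langle\mathbf u_e,\mathbf w_e\rangle=D .
\]
By \eqref{eq:step}, $\|\mathbf u_e\|^2\le\rho\Dir$ and $\|\mathbf w_e\|^2\le\rho H$. Expanding $\W_e\Y=\Y-\bb_e\mathbf u_e^\top/2$, as in \cite{kraizberg}, gives
\begin{equation}\label{eq:drop}
\Phi-\Phi(\W_e\Y)=\langle\mathbf u_e,\mathbf w_e\rangle+\Big(\frac c2-\frac{R_e}4\Big)\|\mathbf u_e\|^2\ge\langle\mathbf u_e,\mathbf w_e\rangle+h\|\mathbf u_e\|^2 .
\end{equation}
We construct numbers $Z_e$ such that $\Phi(\W_e\Y)\le(1-Z_e)\Phi$ and
\begin{equation}\label{eq:Z}
\sum_ep_eZ_e\ge\frac D\Phi,\qquad|Z_e|\le\frac\rho h,\qquad\sum_ep_eZ_e^2\le\frac\rho{h^2}.
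\end{equation}

\emph{Case 1: $\Dir\le\Phi/h^2$.} Take $Z_e=\langle\mathbf u_e,\mathbf w_e\rangle/\Phi$, whose mean is $D/\Phi$. Since $H\le\Phi$, we have $|Z_e|\le\rho\sqrt{\Dir H}/\Phi\le\rho/h$ and $\sum_ep_eZ_e^2\le\rho H\Dir/\Phi^2\le\rho/h^2$.

\emph{Case 2: $\Dir>\Phi/h^2$.} The right-hand side of \eqref{eq:drop} is at least $\frac h2\|\mathbf u_e\|^2-\frac1{2h}\|\mathbf w_e\|^2$. This is at least $\Phi Z_e$ for
\[
Z_e=\frac1{2h}\left(\frac{\|\mathbf u_e\|^2}{\Dir}-\frac{\|\mathbf w_e\|^2}\Phi\right).
\]
The mean of $Z_e$ is $(1-H/\Phi)/(2h)=cD/(2h\Phi)\ge D/\Phi$. Each of the two fractions in parentheses lies in $[0,\rho]$ and has mean at most $1$. This gives the other two bounds in \eqref{eq:Z}.

In both cases, $D/\Phi\ge\lambda/(1+\lambda c)\ge(1-3\varepsilon)\lambda$. Moreover, $q\rho/h\le\varepsilon^2\le1$ and $q^2\rho/h^2\le\varepsilon q\lambda$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
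\[
\sum_ep_e\,\Phi(\W_e\Y)^q\le\Phi^q\sum_ep_e\,e^{-qZ_e}\le\big(1-(1-4\varepsilon)q\lambda\big)\Phi^q .
\]
We iterate this inequality and pass from $\Phi$ back to $D$. The latter costs the $q$-th power of $(1/\lambda+c)/c\le1+1/(2\varepsilon)\le1/\varepsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:grid}}
\begin{proof}
On the grid, $1\le\rho\le|E|\le dN$ and $\lambda\le\pi^2/(\ell^2|E|)$. Fix a node $v$ and let $\bfeta_t=\W_{0:t}\mathbf e_v$. Reversing the order of the edges shows that row $v$ of $\W_{0:t}$ has the law of $\bfeta_t$. Hence $\x_v(t)-\bar\x$ has the law of $\Y_0^\top(\bfeta_t-\one/N)$, and
\begin{equation}\label{eq:dual}
\PP\big(\widehat\sigma_v(t)\ne\sigma_\star\big)\le\PP\big(\|\bfeta_t-\one/N\|^2\ge r^2/\gamma\big).
\end{equation}
Put $B=\log(n^2/\delta)$. We bound the right-hand side in two phases.

\emph{First phase.} Let $\bfeta$ be a probability vector with $U:=\|\bfeta\|^2\ge2/N$, and let $k=\lceil(2/U)^{1/d}\rceil\le\ell$. Partition the grid into boxes with side lengths in $[k,2k)$. Each box has at least $k^d$ nodes and unweighted spectral gap at least $1/k^2$. Summing the Poincar\'e inequalities of the boxes gives $U\le k^2|E|\,\Dir(\bfeta)+k^{-d}$. Since $k^{-d}\le U/2$ and $k^2\le16U^{-2/d}$,
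\[
\Dir(\bfeta)\ge\frac{U^{1+2/d}}{32|E|}.
\]
Let $U_s=\|\bfeta_s\|^2$, which is non-increasing in $s$. Define $Z_s=(\nabla_{e_s}\bfeta_{s-1})^2/\Dir(\bfeta_{s-1})$ if $U_{s-1}\ge2/N$, and $Z_s=1$ otherwise. Then $Z_s\in[0,\rho]$ has conditional mean $1$. When $U_{s-1}\ge2/N$, convexity and \eqref{eq:step} give
\[
U_s^{-2/d}-U_{s-1}^{-2/d}\ge\frac2d\,U_{s-1}^{-1-2/d}\cdot\frac{Z_s\Dir(\bfeta_{s-1})}2\ge\frac{Z_s}{32d|E|}.
\]
So $U_t\ge2/N$ implies $\sum_{s\le t}Z_s\le A:=32d|E|\ell^2$, and $A\le32d\pi^2/\lambda$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E\exp(-\sum_{s\le t}Z_s/\rho)\le e^{-t/(2\rho)}$. By Markov's inequality, $\PP(U_{t_1}\ge2/N)\le e^{-B}$ for $t_1=\lceil2A+2\rho B\rceil$.

\emph{Second phase.} If $U_{t_1}<2/N$, then $\|\bfeta_{t_1}-\one/N\|^2<1/N$. For large $N$, the number $q=\varepsilon^3/(\lambda\rho)$ is at least $1$, because $\lambda\rho\le\pi^2/\ell^2$. Apply Lemma~\ref{lem:moment} and Markov's inequality from time $t_1$, for a further
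\[
t_2=\left\lceil\frac1{1-4\varepsilon}\left(\frac1\lambda\log_+\frac{\gamma}{\varepsilon Nr^2}+\frac{\rho B}{\varepsilon^3}\right)\right\rceil
\]
steps. This shows that the right-hand side of \eqref{eq:dual} is at most $2e^{-B}$ at time $t_1+t_2$. Thus $\Err(t_1+t_2)\le2\binom n2e^{-B}\le\delta$, which proves the first claim.

For duel profiles, $\gamma/(Nr^2)\le\beta^{-2}$ by Lemma~\ref{lem:duel}. As $\varepsilon$ is arbitrary, the first claim gives the upper bound $(2+o(1))\log(1/\beta)/\lambda$ in the stated regime. Conversely, let $t$ be the largest integer with $(1-\beta)(1-\lambda/2)^t>2\beta$. Then $t=(2+o(1))\log(1/\beta)/\lambda$. Proposition~\ref{prop:lower} with $F=\emptyset$ gives a duel profile of margin $\beta$ with $\Err(s)>\beta/N\ge\delta$ for all $s\le t$, so $\Trand(\delta)>t$.
\end{proof}

\end{document}
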